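# Overtaking Optimality with a Negative Dominating Discount: A Continuum of Maximum Principles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what must be added to the maximum principle with the Cauchy-type adjoint variable to make it sufficient for locally weakly overtaking optimality. The problem may be non-stationary and nonconvex. We assume that the control set is compact, that the data and their state derivatives are uniformly Lipschitz near the reference trajectory, and that the linearization is uniformly exponentially stable with an exponent below the discount rate $\rho$. We prove a necessary condition and a sufficient condition that differ only in the sign of an arbitrarily small quadratic term. For $\rho\ge0$ they reduce to the known maximum principle and its strict form. For $\rho<0$, an optimal process of an autonomous problem can converge to a steady state only if that state satisfies the maximum principle for *every* discount rate in $[\rho,0]$. A strict form of this condition, together with the strict maximum principle along the process, is sufficient. The result extends to periodic regimes. As an application we determine exactly when an investment model of Aseev and Veliov, with a negative dominating discount and an optional cap on investment, has a solution.

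**Keywords:** infinite horizon, maximum principle, overtaking optimality, negative discount, sufficient conditions.

**AMS (MOS) subject classification:** 49K15, 49J15, 91B62

## 1 Introduction

In models of economic growth the discount rate that remains after the trend has been removed may be negative. The utility integral then typically diverges, and controls are compared by an overtaking criterion [10]. The Pontryagin maximum principle still holds [11], but in general it comes without a boundary condition at infinity.

If the discount rate $\rho$ dominates the growth of perturbations, the adjoint variable can be specified. This was shown for linear systems in [6], and an explicit Cauchy-type formula was obtained for nonlinear systems by Aseev and Kryazhimskii [2]. Aseev and Veliov [3] proved this formula for *locally weakly overtaking optimal* (LWOO) controls, which cannot be overtaken by a change on a set of times of small measure. For stable systems their dominating discount condition admits negative $\rho$. The assumptions were later weakened in [4, 8]; see the survey [5]. Khlopin [13] dispensed with asymptotic assumptions by placing the adjoint variable in a convex hull of limits of finite-horizon gradients. When these gradients converge, his condition is again the Cauchy-type formula.

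These necessary conditions use variations of the control on bounded time intervals. (In [13] this restriction is part of the definition of local optimality, which is therefore weaker than that of [3].) The classical sufficient conditions require concavity and an inequality at infinity for every competitor [10, 16]. The closest result of this kind is due to Belyakov [9]. His condition is also necessary in linear problems, but it too assumes concavity and has to be checked against every competing control. On a finite horizon, the relation between the maximum principle and local sufficiency was studied by Arutyunov [1].

A set of small measure need not be bounded. This raises the question of the present paper: *what does LWOO optimality require beyond the maximum principle of [3]?* We answer it for problems with a compact control set, uniformly Lipschitz data and state derivatives, and a uniformly exponentially stable linearization dominated by the discount. These assumptions are stronger than those needed in [4, 13] for the maximum principle alone.

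Our first result, Theorem 1, gives necessary and sufficient conditions with an arbitrarily small gap, without concavity or stationarity. The discount factor must admit a modification in the remote future which tends to zero and for which the maximum principle holds approximately on the *whole* half-line. For $\rho\ge0$ this adds nothing to [3], and the strict maximum principle is sufficient.

Our second result makes the condition explicit for $\rho<0$. If the problem is autonomous and an LWOO process converges to $(\bar x,\bar u)$, then

$$
\bar u\in\operatorname*{Arg\,max}_{v\in U}\Big\{g(\bar x,v)+\big\langle f(\bar x,v),\,(rI-f_x(\bar x,\bar u)^*)^{-1}g_x(\bar x,\bar u)\big\rangle\Big\}
\quad\text{for all } r\in[\rho,0]. \tag{1}
$$

The known maximum principle gives only $r=\rho$. Already in dimension two no subinterval of rates can be omitted. Conversely, a strict form of (1), together with the strict maximum principle along the process, is sufficient.

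Heuristically, (1) arises from using the value $v$ on a finely distributed set of density $\delta e^{rt}$. This set has small measure if $r<0$. If also $r>\rho$, its effect on the utility up to time $T$ grows like $e^{(r-\rho)T}$, and the sign of the effect is that of the increment of the expression in braces.

It has been known since Koopmans [14] that a negative discount can destroy existence in the one-sector growth model; see also [15] for exhaustible resources. Condition (1) identifies the obstruction in any dimension and shows that control constraints can remove it. It also shows that the existence assertion sketched in Section 6 of the report [3] is incorrect when the detrended discount rate is strictly negative. The main theorem of [3] is not affected.

Section 2 states the main result and Section 3 proves it. Sections 4 and 5 treat periodic regimes and steady states. Section 6 is devoted to the economic example.

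## 2 Statement of the problem and main result

Let $G\subset R^n$ be open and convex, and let $U\subset R^m$ be nonempty and compact. For $x_0\in G$ and $\rho\in R^1$ consider problem (P):

$$
\int_0^\infty e^{-\rho t}g(t,x(t),u(t))\,dt\to\max, \tag{2}
$$

$$
\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad u(t)\in U. \tag{3}
$$

Every measurable $u:[0,\infty)\to U$ is an admissible control.

**Assumption (A1):** *The functions $f,g,f_x,g_x$ are measurable in $t$, continuous in $(x,u)$, and bounded on compact subsets of $[0,\infty)\times G\times U$.*

Fix an admissible control $u_*$ whose trajectory $x_*$ exists in $G$ on $[0,\infty)$. Let $J_T(u)$ be the integral (2) taken over $[0,T]$, and put

$$
\Delta J_T(u)=J_T(u)-J_T(u_*),\qquad d(u,u_*)=\operatorname{meas}\{t\ge0:u(t)\ne u_*(t)\}.
$$

**Definition 1:** *An admissible control $u$ overtakes $u_*$ if its trajectory exists in $G$ on $[0,\infty)$ and $\liminf_{T\to\infty}\Delta J_T(u)>0$. The control $u_*$ is weakly overtaking optimal (WOO) if no admissible control overtakes it. It is LWOO if, for some $\delta>0$, no admissible $u$ with $d(u,u_*)\le\delta$ overtakes it.*

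The last notion is that of [3, Definition 1]. Necessary conditions for it apply in particular to WOO controls.

**Assumption (A2):** *There are $\gamma,L>0$ such that, for every $t\ge0$, the closed ball $\mathcal B_t$ of radius $\gamma$ about $x_*(t)$ lies in $G$, and $f,g,f_x,g_x$ are $L$-Lipschitz in $(x,u)$ on $\mathcal B_t\times U$.*

Put $A(t)=f_x(t,x_*(t),u_*(t))$ and $b(t)=g_x(t,x_*(t),u_*(t))$. Let $K(t,s)$ be the Cauchy matrix of $\dot y=A(t)y$.

**Assumption (A3):** *There are $c_0>0$ and $\lambda<\min\{0,\rho\}$ such that $\|K(t,s)\|\le c_0e^{\lambda(t-s)}$ for $t\ge s\ge0$.*

For $\rho\le0$, (A3) holds for all the one-sided Lipschitz systems with dominating discount considered in [3, Section 4].

A *weight* is a nonincreasing function $w:[0,\infty)\to[0,\infty)$. For the modified discount factor $w(t)e^{-\rho t}$ the Cauchy-type formula reads

$$
\psi_w(t)=\int_t^\infty w(s)e^{-\rho s}K(s,t)^*b(s)\,ds. \tag{4}
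$$

For $w\equiv1$ this is the adjoint variable of [3]. Put

$$
\Delta f(t,v)=f(t,x_*(t),v)-f(t,x_*(t),u_*(t)),
$$

and define $\Delta g(t,v)$ likewise. For $c\in R^1$ let

$$
\begin{aligned}
h_w^c(t,v)&=w(t)e^{-\rho t}\big(\Delta g(t,v)+c\|v-u_*(t)\|^2\big)+\langle\psi_w(t),\Delta f(t,v)\rangle,\\
D_w^c(t)&=\max_{v\in U}h_w^c(t,v)\ \ge0.
\end{aligned} \tag{5}
$$

Thus $D_w^0$ is the defect in the maximum condition for the modified discount factor. The maximum principle of [3] says that $D_1^0=0$ a.e. We say that the *strict maximum principle* holds if $D_1^c=0$ a.e. for some $c>0$.

Let $W(T)$ be the set of weights such that $w=1$ on $[0,T]$ and $w(t)e^{-\rho t}\to0$ as $t\to\infty$.

**Condition $(M_c)$:** *For all $T>0$ and $\varepsilon>0$ there is $w\in W(T)$ such that*

$$
\int_0^\infty\max\{D_w^c(t)-\varepsilon,\,0\}\,dt\le\varepsilon. \tag{6}
$$

Finally, we call the problem *separated* if

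$$
f(t,x,u)=A(t)x+f^0(t,u),\qquad g(t,x,u)=g^1(t,x)+g^0(t,u).
$$

**Theorem 1.** *Assume (A1)–(A3).*

(i) *If $u_*$ is LWOO, then $(M_c)$ holds for every $c<0$.*

(ii) *If $(M_c)$ holds for some $c>0$, then $u_*$ is LWOO.*

(iii) *If the problem is separated and $g^1$ is affine in $x$, then $u_*$ is LWOO if and only if $(M_0)$ holds.*

(iv) *Let the problem be separated with $g^1$ concave in $x$. Suppose that for all $T,\varepsilon>0$ there is $w\in W(T)$ with $\int_0^\infty w(t)e^{-\rho t}dt<\infty$ and $\int_0^\infty D_w^0(t)\,dt\le\varepsilon$. Then $u_*$ is WOO.*

**Corollary 1.** *Assume (A1)–(A3). Condition $(M_c)$ implies $D_1^c=0$ a.e., and for $\rho\ge0$ the converse holds. In particular, for $\rho\ge0$ the strict maximum principle implies that $u_*$ is LWOO.*

## 3 Proof of the main result

Below, $C$ denotes constants depending only on the problem, the reference process and $c$.

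The function $h_w^c$ is linear in $w$. By (A2) and (A3), for any two weights,

$$
|h_w^c(t,v)-h_{w'}^c(t,v)|\le Ce^{-\rho t}\,\|v-u_*(t)\|\,N_t(w-w'), \tag{7}
$$

where

$$
N_t(\varphi)=|\varphi(t)|+\int_0^\infty e^{-(\rho-\lambda)s}|\varphi(t+s)|\,ds.
$$

Since weights are nonincreasing, $N_t(w)\le Cw(t)$ and $\|\psi_w(t)\|\le Cw(t)e^{-\rho t}$.

We record two consequences of (7). First, $N_t(w-1)\le Ce^{-(\rho-\lambda)(T-t)}$ for $w\in W(T)$ and $t\le T$. Hence, for every fixed $T_1$,

$$
\sup_{w\in W(T)}\ \sup_{t\le T_1}|D_w^c(t)-D_1^c(t)|\to0\quad\text{as }T\to\infty. \tag{8}
$$

Second, let $\chi_S$ be the indicator function of $[0,S]$, and put $\Theta_S(t)=\max_v|h_w^c(t,v)-h^c_{w\chi_S}(t,v)|$. Since $e^{-\rho t}e^{-(\rho-\lambda)s}=e^{\lambda s}e^{-\rho(t+s)}$ and $\lambda<0$,

$$
\sup_{t\ge0}\Theta_S(t)\le C\sup_{s\ge S}w(s)e^{-\rho s},\qquad
\int_0^\infty\Theta_S(t)\,dt\le C\int_S^\infty w(s)e^{-\rho s}ds. \tag{9}
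$$

For an admissible control $u$ define

$$
\Phi_T^c(u)=\int_0^Th^c_{\chi_T}(t,u(t))\,dt,\qquad Q_T(u)=\int_0^Te^{-\rho t}\|u(t)-u_*(t)\|^2dt,
$$

so that $\Phi_T^c=\Phi_T^0+cQ_T$. The first lemma linearizes the problem uniformly in the horizon.

**Lemma 1.** *There is $\delta_0>0$ such that, if $d(u,u_*)\le\delta\le\delta_0$, then the trajectory $x$ of $u$ exists on $[0,\infty)$ and*

$$
|\Delta J_T(u)-\Phi_T^0(u)|\le C\sqrt\delta\,Q_T(u)\quad\text{for all }T>0.
$$

**Proof.** Put $y=x-x_*$ and $\alpha(t)=\|u(t)-u_*(t)\|$. Define $R_f$ and $R_g$ by

$$
\dot y=Ay+\Delta f(t,u)+R_f,\qquad g(t,x,u)-g(t,x_*,u_*)=\langle b,y\rangle+\Delta g(t,u)+R_g.
$$

On $[0,T]$ the function $\psi_{\chi_T}$ solves $\dot\psi=-A^*\psi-e^{-\rho t}b$, and it vanishes at $T$. Integrating the derivative of $\langle\psi_{\chi_T},y\rangle$ gives, for any control whose trajectory exists on $[0,T]$,

$$
\Delta J_T(u)=\Phi_T^0(u)+\int_0^T\big(e^{-\rho t}R_g+\langle\psi_{\chi_T},R_f\rangle\big)\,dt. \tag{10}
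$$

By (A2), both $\|R_f\|$ and $|R_g|$ are at most $L\|y\|(\|y\|+\alpha)$ when $\|y\|\le\gamma$.

Choose $\mu\in(\lambda,\min\{0,\rho\})$ and $0<\gamma_1\le\min\{1,\gamma\}$ with $c_0L\gamma_1\le\mu-\lambda$. As long as $\|y\|\le\gamma_1$, we have $\|\dot y-Ay\|\le2L\alpha+L\gamma_1\|y\|$. Variation of constants and Gronwall's inequality give

$$
\|y(t)\|\le2c_0L\int_0^te^{\mu(t-s)}\alpha(s)\,ds\le2c_0L\,\delta\operatorname{diam}U. \tag{11}
$$

For small $\delta_0$ the last bound is less than $\gamma_1$. Hence $x$ exists, and (11) holds, on $[0,\infty)$.

The function $\alpha$ vanishes outside a set of measure at most $\delta$. The Cauchy–Schwarz inequality in (11) therefore gives $\|y(t)\|^2\le C\delta\int_0^te^{2\mu(t-s)}\alpha(s)^2ds$. As $2\mu<\rho$, Fubini's theorem yields

$$
\int_0^Te^{-\rho t}\|y(t)\|^2dt\le C\delta\,Q_T(u).
$$

The integral in (10) is bounded in modulus by $C\int_0^Te^{-\rho t}(\|y\|^2+\|y\|\alpha)\,dt$, which is at most $C(\delta+\sqrt\delta)Q_T(u)$. □

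The second lemma is a theorem of the alternative, in which weights appear as multipliers for the constraints $\Phi_T^c(u)\ge\theta$, $T\ge T_0$. The passage from relaxed to ordinary variations by Lyapunov's convexity theorem is a classical device (see [12]).

We use two standard facts from [7, Chapter 8].

- *Lyapunov–Aumann theorem.* Let $\Gamma$ be a bounded measurable map from a compact interval to the nonempty compact subsets of $R^N$. Every measurable selection of $\operatorname{co}\Gamma$ has the same integral as some measurable selection of $\Gamma$.
- *Filippov's lemma.* If $F(t,v)$ is measurable in $t$ and continuous in $v\in U$, then every measurable selection of $F(t,U)$ equals $F(t,u(t))$ for some measurable $u$ with values in $U$.

**Lemma 2.** *Let $c\in R^1$ and $\delta>0$. Condition $(M_c)$ fails if and only if there is an admissible $u$ with $d(u,u_*)\le\delta$ and $\liminf_{T\to\infty}\Phi_T^c(u)>0$.*

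**Proof.** Suppose that such a control exists, say $\Phi_T^c(u)\ge\theta>0$ for $T\ge T_0$. Put $E=\{t:u(t)\ne u_*(t)\}$. Let $w\in W(T_0)$ and $S\ge T_0$. Outside a countable set, $w\chi_S=\int\chi_T\,\nu(dT)$ for a probability measure $\nu$ on $[T_0,S]$. By linearity and Fubini's theorem,

$$
\theta\le\int\Phi_T^c(u)\,\nu(dT)=\int_Eh^c_{w\chi_S}(t,u(t))\,dt\le\int_E\big(D_w^c(t)+\Theta_S(t)\big)\,dt. \tag{12}
$$

Letting $S\to\infty$ and using (9), we get $\theta\le\int_ED_w^c\,dt$. If (6) holds, this gives $\theta\le\varepsilon(1+\delta)$. So $(M_c)$ fails for $T_0$ and small $\varepsilon$.

Conversely, suppose that (6) fails for some $\varepsilon,T_0>0$ and all $w\in W(T_0)$. Put $\theta=\varepsilon\min\{1,\delta\}$. For each $w\in W(T_0)$ there is a set $E_w$ with

$$
\operatorname{meas}E_w\le\delta,\qquad\int_{E_w}D_w^c(t)\,dt\ge\theta. \tag{13}
$$

Indeed, take $\{D_w^c>\varepsilon\}$ if its measure is at most $\delta$, and a subset of it of measure $\delta$ otherwise.

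*Step 1: relaxed variations.* Put $Y(t)=K(t,0)$ and $I(t)=\int_0^te^{-\rho s}Y(s)^*b(s)\,ds$, and define

$$
F_1(t,v)=Y(t)^{-1}\Delta f(t,v),\qquad
F_0(t,v)=e^{-\rho t}\big(\Delta g(t,v)+c\|v-u_*(t)\|^2\big)-\langle I(t),F_1(t,v)\rangle.
$$

With the vectors $F=(F_0,F_1,1)$ and $p(T)=(1,I(T),0)$ of $R^{n+2}$, formula (4) gives

$$
h^c_{\chi_T}(t,v)=\langle p(T),F(t,v)\rangle,\qquad t\le T.
$$

The map $\Gamma(t)=F(t,U)\cup\{0\}$ is measurable, compact-valued and locally bounded. Let $Z$ be the set of measurable selections $z$ of $\operatorname{co}\Gamma$ whose last component has integral at most $\delta$ over $[0,\infty)$. This component is nonnegative, so the constraint can be imposed on each bounded interval separately. Hence $Z$ is convex and, by Tikhonov's theorem, compact for weak $L^2$ convergence on bounded intervals. The linear functionals

$$
\ell_T(z)=\Big\langle p(T),\int_0^Tz(t)\,dt\Big\rangle
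$$

are continuous on $Z$.

*Step 2: one variation for all horizons.* Take $T_1,\dots,T_N\ge T_0$ and numbers $\nu_i\ge0$ with sum 1. Then $w=\sum_i\nu_i\chi_{T_i}\in W(T_0)$. Let $v(t)$ be a measurable maximizer in (5). Put $z(t)=F(t,v(t))$ on $E_w$ and $z(t)=0$ elsewhere. By (13), $z\in Z$ and $\sum_i\nu_i\ell_{T_i}(z)\ge\theta$.

Consequently the compact convex set $\{(\ell_{T_i}(z))_{i=1}^N:z\in Z\}$ cannot be strictly separated from $[\theta,\infty)^N$, so the two sets meet. Thus the closed sets $\{z\in Z:\ell_T(z)\ge\theta\}$, $T\ge T_0$, have the finite intersection property. Let $z$ be a common point of all of them.

*Step 3: an ordinary control.* Choose $0=t_0<t_1<\dots$ with $t_j\to\infty$ and

$$
(t_{j+1}-t_j)\,\|p(T)\|\,\|F(t,v)\|\le\theta/4\quad\text{for }t,T\in[t_j,t_{j+1}],\ v\in U.
$$

There is a measurable selection $\tilde z$ of $\Gamma$ with the same integral as $z$ on every $[t_j,t_{j+1}]$. Then $|\ell_T(\tilde z)-\ell_T(z)|\le\theta/2$ for all $T$. The last component shows that $E=\{\tilde z\ne0\}$ has measure at most $\delta$.

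Write $\tilde z(t)=F(t,u(t))$ on $E$ with measurable $u$, and put $u=u_*$ off $E$. Then $\Phi_T^c(u)=\ell_T(\tilde z)\ge\theta/2$ for all $T\ge T_0$. □

**Proof of Theorem 1.** Let $c>0$. By Lemma 1, if $\delta$ is small enough and $d(u,u_*)\le\delta$, then the trajectory of $u$ exists on $[0,\infty)$ and

$$
\Phi_T^{-c}(u)\le\Delta J_T(u)\le\Phi_T^c(u)\quad\text{for all }T.
$$

Together with Lemma 2 this proves (i) and (ii). In case (iii) we have $R_f=0$ and $R_g=0$. Then $\Delta J_T=\Phi_T^0$ by (10), and Lemma 2 applies with $c=0$.

In case (iv) we have $R_f=0$ and $R_g\le0$, so $\Delta J_T\le\Phi_T^0$ for every competitor. If $u$ overtakes $u_*$, then (12) holds with $c=0$ for some $\theta,T_0>0$, although $E$ may have infinite measure. The second estimate in (9) gives $\theta\le\int_0^\infty D_w^0\,dt$ for all $w\in W(T_0)$ with $w(t)e^{-\rho t}$ integrable. This contradicts the hypothesis. □

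**Proof of Corollary 1.** The first claim follows from (6) and (8). Conversely, let $D_1^c=0$ a.e. If $\rho>0$, the weight $w\equiv1$ belongs to every $W(T)$. If $\rho=0$, take $w(t)=\min\{1,e^{-r(t-T)}\}$ with $r>0$, so that $|w(t+s)-w(t)|\le rs$. For fixed $t$, apply (7) with the constant weight $w'\equiv w(t)$. This gives $D_w^c(t)\le Cr$ a.e., and (6) holds for small $r$. □

## 4 Asymptotically periodic processes

From now on $\rho<0$. In this section we add the following assumption.

**Assumption (A4):** *The functions $f$ and $g$ are $P$-periodic in $t$. There are a continuous $P$-periodic $\bar x:[0,\infty)\to G$ and a measurable $P$-periodic $\bar u:[0,\infty)\to U$ such that*

$$
\|x_*(t)-\bar x(t)\|+\int_t^{t+P}\|u_*(s)-\bar u(s)\|\,ds\to0\quad\text{as }t\to\infty.
$$

Let $\bar A,\bar b,\bar K,\bar\psi_w,\bar h_w$ be defined like $A,b,K,\psi_w,h_w^0$, with $(\bar x,\bar u)$ in place of $(x_*,u_*)$. Lemma 3 below shows that $\bar\psi_w$ is well defined.

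A weight has *rate* $r\ge\rho$ if $w(0)=1$ and $w(t+P)=e^{-(r-\rho)P}w(t)$ for all $t$. The discount factor $w(t)e^{-\rho t}$ is then $e^{-rt}$ times a positive periodic function. The only weight of rate $\rho$ is $w\equiv1$.

**Theorem 2.** *Assume (A1)–(A4) and $\rho<0$.*

(i) *If $u_*$ is LWOO, then for every $r\in[\rho,0]$ there is a weight $w$ of rate $r$ such that $\bar h_w(t,v)\le0$ for a.e. $t$ and all $v\in U$.*

(ii) *Let $u_*$ satisfy the strict maximum principle. Suppose that there is $c>0$ such that for every $r\in[\rho,0]$ some weight $w$ of rate $r$ satisfies*

$$
\bar h_w(t,v)\le-c\,w(t)e^{-\rho t}\|v-\bar u(t)\|\quad\text{for a.e. }t\text{ and all }v\in U. \tag{14}
$$

*Then $u_*$ is LWOO. If, moreover, the problem is separated with $g^1$ concave in $x$, then $u_*$ is WOO.*

We first compare the process with its limit.

**Lemma 3.** *The matrix $\bar K$ satisfies the bound in (A3), and (7) holds for $\bar h$ with $\bar u$ in place of $u_*$. There is a nonincreasing function $\omega(t)\to0$ such that, for all large $t$, all weights $w$ and all $v\in U$,*

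$$
|h_w^0(t,v)-h_w^0(t,\bar u(t))-\bar h_w(t,v)|\le\omega(t)\,w(t)e^{-\rho t}\|v-\bar u(t)\|. \tag{15}
$$

**Proof.** For large $t$ the point $\bar x(t)$ lies in the interior of $\mathcal B_t$. By periodicity, for every $t$ we have $\|\bar A(t)\|,\|\bar b(t)\|\le L$, and $f(t,\bar x(t),\cdot)$, $g(t,\bar x(t),\cdot)$ are $L$-Lipschitz.

For fixed $S$, the integral of $\|A-\bar A\|+\|b-\bar b\|$ over $[t,t+S]$ tends to zero. By Gronwall's inequality, $K(t+s,t)-\bar K(t+s,t)\to0$ uniformly in $s\in[0,S]$. Periodicity now gives the bound on $\bar K$, and the analogue of (7) follows. Since the integrand below is at most $2c_0Le^{-(\rho-\lambda)s}$, we also obtain

$$
\omega_1(t):=\int_0^\infty e^{-\rho s}\|K(t+s,t)^*b(t+s)-\bar K(t+s,t)^*\bar b(t+s)\|\,ds\to0.
$$

As $w$ is nonincreasing, $\|\psi_w(t)-\bar\psi_w(t)\|\le\omega_1(t)w(t)e^{-\rho t}$.

Finally, the $x$-derivative of $f(t,x,v)-f(t,x,\bar u(t))$ is bounded on $\mathcal B_t$ by $L\|v-\bar u(t)\|$. Replacing $x_*(t)$ by $\bar x(t)$ therefore changes this difference by at most $L\|x_*(t)-\bar x(t)\|\,\|v-\bar u(t)\|$. The same holds for $g$, and (15) follows. □

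Both parts of Theorem 2 use the shift identity

$$
\bar h_w(t+kP,v)=e^{-\rho kP}\,\bar h_{w(\cdot+kP)}(t,v),\qquad k=0,1,\dots \tag{16}
$$

**Proof of Theorem 2(i).** Put $\bar D(w)=\int_0^P\max_v\bar h_w(t,v)\,dt$. This functional is nonnegative and sublinear. By (7) for $\bar h$, it is continuous under bounded pointwise convergence of weights. In view of (16), it suffices to find a weight of rate $r$ with $\bar D(w)=0$.

Apply Theorem 1(i) with $c=-1/j$, $\varepsilon=1$ and $T=2jP$. We obtain $w_j\in W(2jP)$ such that the integral of $D_{w_j}^{-1/j}$ over any period is at most $P+1$. By (7) and (15), for large $j$ and $t\ge jP$,

$$
\bar h_{w_j}(t,v)\le D_{w_j}^{-1/j}(t)+C\Big(\frac1j+\|u_*(t)-\bar u(t)\|+\omega(t)\Big)w_j(t)e^{-\rho t}.
$$

Maximize in $v$, integrate over $[kP,(k+1)P]$, and use (16) and (A4). This gives numbers $\eta_j\to0$ such that

$$
\bar D\big(w_j(\cdot+kP)\big)\le(P+1)e^{\rho kP}+\eta_j\,w_j(kP),\qquad k\ge j. \tag{17}
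$$

Let $r\in[\rho,0)$ and $q=e^{-(r-\rho)P}\le1$. Define

$$
S_j=\sum_{k\ge j}q^{-k}w_j(kP),\qquad\tilde w_j(t)=\frac1{S_j}\sum_{k\ge j}q^{-k}w_j(t+kP).
$$

The series converge because $w_j(kP)=o(e^{\rho kP})$ and $q^{-k}e^{\rho kP}=e^{rkP}$. Since $w_j=1$ on $[0,2jP]$, we have $S_j\ge jq^{-j}\ge j$. Thus $\tilde w_j$ is a weight with $\tilde w_j(0)=1$ and

$$
|\tilde w_j(t+P)-q\tilde w_j(t)|=S_j^{-1}q^{1-j}w_j(t+jP)\le1/j.
$$

Moreover, by (17),

$$
\bar D(\tilde w_j)\le\frac{P+1}{j(1-e^{rP})}+\eta_j\to0.
$$

By Helly's selection theorem a subsequence of $\tilde w_j$ converges pointwise. Its limit $w$ has rate $r$ and satisfies $\bar D(w)=0$. The case $r=0$ follows by letting $r\uparrow0$ and applying Helly's theorem again. □

**Proof of Theorem 2(ii).** Decreasing $c$, we may assume that $D_1^c=0$ a.e. We construct a weight whose rate rises slowly from $\rho$ to a small positive value.

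*Step 1: a continuous family of weights.* A *profile* is a nonincreasing function $\varphi:[0,P)\to[0,1]$ with $\varphi(0)=1$. For $q\in(0,1]$ put

$$
w_{q,\varphi}(kP+s)=q^k\big(q+(1-q)\varphi(s)\big),\qquad s\in[0,P),\ k=0,1,\dots
$$

Every weight of rate $r$ has this form with $q=e^{-(r-\rho)P}$. Call $(q,\varphi)$ *$\kappa$-good* if

$$
\bar h_{w_{q,\varphi}}(s,v)\le-\kappa\|v-\bar u(s)\|\quad\text{for a.e. }s\in[0,P)\text{ and all }v\in U.
$$

For fixed $q$, the profiles with this property form a convex set.

Fix $\kappa=ce^{\rho P}/3$. By (14), every $q\in[e^{\rho P},1]$ belongs to a $3\kappa$-good pair. On $[kP,(k+1)P)$ we have $|w_{q,\varphi}-w_{q',\varphi}|\le(k+1)|q-q'|$. By (7) for $\bar h$, there is therefore $\zeta\in(0,e^{\rho P})$ such that $(q',\varphi)$ is $2\kappa$-good whenever $(q,\varphi)$ is $3\kappa$-good, $q'\in(0,1]$ and $|q-q'|\le\zeta$.

Take a finite partition of $[e^{\rho P},1]$ with mesh at most $\zeta$, and choose a $3\kappa$-good profile at each node. Interpolate these profiles linearly in $q$. On $[q_*,e^{\rho P}]$, where $q_*=e^{\rho P}-\zeta$, keep the profile of the left endpoint. We obtain a map $q\mapsto\varphi_q$ on $[q_*,1]$, Lipschitz in the supremum norm, for which every pair $(q,\varphi_q)$ is $2\kappa$-good.

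*Step 2: slow passage through the family.* For an integer $k_0\ge1$ and $\vartheta>0$, put $q_k=1$ for $k\le k_0$ and $q_k=\max\{q_*,1-(k-k_0)\vartheta\}$ for $k>k_0$. Let $\pi_0=1$ and $\pi_k=q_0\cdots q_{k-1}$, and define

$$
w(kP+s)=\pi_k\big(q_k+(1-q_k)\varphi_{q_k}(s)\big),\qquad s\in[0,P).
$$

This function is nonincreasing. Since $q_*<e^{\rho P}$, the product $w(t)e^{-\rho t}$ decays exponentially. Hence $w\in W(k_0P)$.

We have $|q_{k+i}-q_k|\le i\vartheta$. Thus on $[iP,(i+1)P)$ the weights $\pi_k^{-1}w(\cdot+kP)$ and $w_{q_k,\varphi_{q_k}}$ differ by at most $C_1(1+i)^2\vartheta$, where $C_1$ depends only on the family $\varphi_q$. By (7) for $\bar h$ we can fix $\vartheta$, independently of $k$ and $k_0$, so that

$$
\bar h_{w(\cdot+kP)}(s,v)\le-\kappa\pi_k\|v-\bar u(s)\|\quad\text{for a.e. }s\in[0,P)\text{ and all }v\in U.
$$

By (16), the weight $w$ satisfies (14) with $c$ replaced by $\kappa'=\kappa e^{\rho P}<c$.

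*Step 3: return to the process.* Choose $T_1$ such that (15) holds, with $\omega\le\kappa'/2$, on $[T_1,\infty)$. This choice does not depend on $k_0$. For a.e. $t\ge T_1$ and all $v\in U$,

$$
h_w^0(t,v)-h_w^0(t,\bar u(t))\le-\frac{\kappa'}2\,w(t)e^{-\rho t}\|v-\bar u(t)\|. \tag{18}
$$

By (14) with $r=\rho$, inequality (18) also holds for the weight $1$. For that weight and $v=u_*(t)$, its left side equals $-h_1^0(t,\bar u(t))\ge0$. Hence $u_*=\bar u$ a.e. on $[T_1,\infty)$.

Choose $c'\in(0,c]$ with $c'\operatorname{diam}U\le\kappa'/2$. Then (18) gives $D_w^{c'}=0$ a.e. on $[T_1,\infty)$. Since $D_1^{c'}=0$ a.e., it follows from (8) that

$$
\int_0^\infty D_w^{c'}(t)\,dt\to0\quad\text{as }k_0\to\infty.
$$

As $D_w^0\le D_w^{c'}$, parts (ii) and (iv) of Theorem 1 complete the proof. □

**Example 1.** The periodic factor in Theorem 2(i) cannot be dropped. Let $-1<\rho<0$, $P=1$, $U=[0,1]$ and $\epsilon>0$, and consider

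$$
\dot x=-x+u,\quad x(0)=0,\qquad g=e^{(1+\rho)\{t\}}(1-2\{t\})\,x-\epsilon u,
$$

where $\{t\}$ is the fractional part of $t$. For $u_*=0$,

$$
\psi_w(t)=e^t\int_t^\infty w(s)e^{-(1+\rho)\lfloor s\rfloor}(1-2\{s\})\,ds.
$$

The step weights $w(t)=q^{\lfloor t\rfloor}$, $0<q\le1$, give $\psi_w\le0$, so $u_*$ is WOO by Theorem 2(ii). The exponential weight $w(t)=e^{\rho t}$ of rate $0$ gives $\psi_w(0)>0$. For $\epsilon<\psi_w(0)$ it violates the maximum condition near $t=0$.

## 5 Autonomous systems and steady states

At a steady state exponential weights suffice. Let $f$ and $g$ be independent of $t$, and let $(x_*(t),u_*(t))\to(\bar x,\bar u)\in G\times U$. Put

$$
\xi_r=(rI-\bar A^*)^{-1}\bar b,\qquad H_r(v)=g(\bar x,v)+\langle f(\bar x,v),\xi_r\rangle,\qquad r\ge\rho.
$$

Under (A1)–(A3) the inverse exists by Lemma 3. The vector $\xi_r$ is the stationary current-value adjoint variable for the discount rate $r$.

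**Corollary 2.** *Assume (A1)–(A3) and $\rho<0$. Let $f$ and $g$ be independent of $t$, and let $(x_*(t),u_*(t))\to(\bar x,\bar u)\in G\times U$.*

(i) *If $u_*$ is LWOO, then $H_r(v)\le H_r(\bar u)$ for all $v\in U$ and all $r\in[\rho,0]$.*

(ii) *Let $u_*$ satisfy the strict maximum principle, and suppose that for some $c>0$*

$$
H_r(v)\le H_r(\bar u)-c\|v-\bar u\|\quad\text{for all }v\in U,\ r\in[\rho,0].
$$

*Then $u_*$ is LWOO. If, moreover, the problem is separated with $g^1$ concave, then $u_*$ is WOO.*

**Proof.** Assumption (A4) holds with $P=1$. For $w_r(t)=e^{-(r-\rho)t}$ we have $\bar\psi_{w_r}(t)=e^{-rt}\xi_r$, and hence

$$
\bar h_{w_r}(t,v)=e^{-rt}\big(H_r(v)-H_r(\bar u)\big).
$$

So (ii) follows from Theorem 2(ii).

For (i), let $w$ be the weight of rate $r$ given by Theorem 2(i). Identity (16) now holds for every shift, so $e^{-\rho t}\bar h_{w(\cdot+t)}(0,v)\le0$ for a.e. $t$. Multiplying by $e^{rt}$ and integrating over $[0,1]$ gives $\bar h_{\hat w}(0,v)\le0$, where

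$$
\hat w(s)=\int_0^1e^{(r-\rho)t}w(s+t)\,dt.
$$

Since $e^{(r-\rho)t}w(t)$ is positive and 1-periodic, $\hat w$ is a positive multiple of $w_r$. This proves (i). □

Condition (i) is very restrictive when the control constraint is inactive. Let $\bar u\in\operatorname{int}U$, let $f$ and $g$ be differentiable in $u$, and put $B=f_u(\bar x,\bar u)$. The rational function $r\mapsto g_u(\bar x,\bar u)+B^*\xi_r$ vanishes on $[\rho,0]$, hence identically. Its expansion at infinity gives $g_u(\bar x,\bar u)=0$ and $B^*(\bar A^*)^k\bar b=0$ for all $k\ge0$. If $(\bar A,B)$ is controllable, the limit of an LWOO process must therefore be a critical point of $g$.

For $n=1$, $\xi_r$ lies between $\xi_\rho$ and $\xi_0$, so only the two extreme rates matter. This fails in higher dimensions.

**Example 2.** Let $-1<\rho<r_1<r_2<0$, $s_i=1/(1+r_i)$ and $U=[0,1]$. Consider

$$
\dot x_1=-x_1+x_2,\quad\dot x_2=-x_2+u,\quad x(0)=0,\qquad g=-x_1+(s_1+s_2)x_2-s_1s_2u.
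$$

For $u_*=0$, assumptions (A1)–(A3) hold with any $\lambda\in(-1,\rho)$, and

$$
H_r(v)-H_r(0)=-v\Big(\frac1{1+r}-s_1\Big)\Big(\frac1{1+r}-s_2\Big).
$$

The maximum condition holds strictly for every $r\in[\rho,0]\setminus[r_1,r_2]$, including the actual rate $\rho$ and the golden-rule rate $0$. It fails on $(r_1,r_2)$, so $u_*$ is not LWOO. As $r_1$ and $r_2$ are arbitrary, no subinterval of rates can be omitted from Corollary 2(ii).

## 6 An illustrative economic example

After detrending, the investment model of [3, Section 6] takes the form

$$
\int_0^\infty e^{-\rho t}\Big[x(t)^\sigma-\frac\beta2u(t)^2\Big]dt\to\max,\qquad\dot x=-ax+u,\quad x(0)=x_0>0, \tag{19}
$$

with $G=(0,\infty)$, $a,\beta>0$ and $\sigma\in(0,1]$. In the notation of [3], $\rho=d-2\alpha$ and $a=\nu+\alpha$, and the dominating discount condition is $\rho>-a$.

We allow a cap on investment, $U=[0,M]$ with $M>0$. The original model has $U=[0,\infty)$ and locally bounded controls; we refer to it as the case $M=\infty$. For $r>-a$ put

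$$
u_r=\Big(\frac{\sigma a^{1-\sigma}}{\beta(a+r)}\Big)^{1/(2-\sigma)}.
$$

This is the unconstrained stationary investment for the discount rate $r$, and $u_0$ is the golden-rule level.

**Proposition 1.** *Let $-a<\rho<0$ and $0<M\le\infty$. Problem (19) has an LWOO control if and only if $M\le u_0$. In that case the control is unique up to a null set and is WOO. In particular, the model without a cap has no LWOO control.*

**Proof.** *Step 1: the maximum principle.* Let $u_*$ be LWOO. We do not yet know that (A2) holds, so we argue directly. Put

$$
\xi(t)=\int_t^\infty e^{-(a+\rho)(s-t)}\sigma x_*(s)^{\sigma-1}ds. \tag{20}
$$

This is either finite for all $t$ or infinite for all $t$.

Let $\tau>0$ be a Lebesgue point of $u_*$, and let $v\in U$, $v\ne u_*(\tau)$. Replace $u_*$ by $v$ on $(\tau-\epsilon,\tau]$. For $s\ge\tau$ the new trajectory satisfies

$$
x_\epsilon(s)-x_*(s)=k_\epsilon e^{-a(s-\tau)},\qquad k_\epsilon=\epsilon(v-u_*(\tau))+o(\epsilon).
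$$

Since $x_*(s)\ge x_*(\tau)e^{-a(s-\tau)}$, we have $x_\epsilon/x_*\to1$ uniformly on $[\tau,\infty)$. Hence $x_\epsilon^\sigma-x_*^\sigma=(1+o(1))\sigma x_*^{\sigma-1}(x_\epsilon-x_*)$ uniformly there, and

$$
\lim_{T\to\infty}\Delta J_T=e^{-\rho\tau}\Big[(1+o(1))k_\epsilon\xi(\tau)-\frac{\epsilon\beta}2\big(v^2-u_*(\tau)^2\big)+o(\epsilon)\Big].
$$

This must be nonpositive for small $\epsilon$. If $\xi=\infty$, no $v\in U$ can exceed $u_*(\tau)$. Then $M<\infty$ and $u_*=M$ a.e., so $\inf x_*>0$ and $\xi$ is finite, a contradiction. Thus $\xi$ is finite and, after a change of $u_*$ on a null set,

$$
u_*(t)=\min\{M,\xi(t)/\beta\}. \tag{21}
$$

*Step 2: convergence.* Consider any process satisfying (20) and (21) with finite $\xi$. Then $\dot\xi\le(a+\rho)\xi$ and $\dot x_*\le\xi/\beta$. If $x_*(t)\le1$ and $\xi(t)\le1$, it follows that $x_*\le C$ on $[t,t+1]$, and (20) bounds $\xi(t)$ below by a positive constant. So $u_*$ is bounded away from zero on the set where $x_*\le1$. Consequently $\inf x_*>0$, and then $\xi$, $u_*$ and $x_*$ are bounded.

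Let $x^-$ and $x^+$ be the lower and upper limits of $x_*$, and put

$$
\Lambda_r(x)=\frac1a\min\Big\{M,\frac{\sigma x^{\sigma-1}}{\beta(a+r)}\Big\}.
$$

From (19)–(21) we get $x^+\le\Lambda_\rho(x^-)$ and $x^-\ge\Lambda_\rho(x^+)$. Hence $x^+/x^-\le(x^+/x^-)^{1-\sigma}$, which forces $x^+=x^-$. The unique fixed point of the nonincreasing function $\Lambda_r$ is $\min\{M,u_r\}/a$. Therefore

$$
u_*(t)\to\bar u=\min\{M,u_\rho\},\qquad x_*(t)\to\bar x=\bar u/a.
$$

*Step 3: necessity.* Let $u_*$ be LWOO. If $M=\infty$, replace it by a finite number greater than $\sup u_*$ and $u_\rho$; the control remains LWOO. Now (A1)–(A3) hold with $\lambda=-a$. Corollary 2(i) with $r=0$ gives $\bar x=\Lambda_0(\bar x)$. Thus $\min\{M,u_\rho\}=\min\{M,u_0\}$. Since $u_0<u_\rho$, this means $M\le u_0$. In particular the case $M=\infty$ is impossible.

*Step 4: uniqueness.* The positive continuous functions with bounded logarithm form a complete metric space with the distance $\sup_t|\ln x(t)-\ln x'(t)|$. Given such a function, compute $\xi$ by (20), the control by (21), and then its trajectory. This maps the space into itself. The first operation multiplies the logarithmic distance by at most $1-\sigma$, and the other two do not increase it. So there is a unique fixed point, giving a process $(x_*,u_*)$. By Steps 1 and 2 it is the only possible LWOO process.

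*Step 5: sufficiency.* Let $M\le u_0$ and take the process of Step 4. It satisfies (A1)–(A3) and $D_1^0=0$. By Step 2, $\bar u=M$ and

$$
\lim_{t\to\infty}\xi(t)=\frac{\sigma\bar x^{\sigma-1}}{a+\rho}>\frac{\sigma\bar x^{\sigma-1}}a\ge\beta M.
$$

Hence $u_*=M$ on some interval $[T_1,\infty)$, and $|x_*(t)-\bar x|\le Ce^{-at}$.

Take $w(t)=\min\{1,e^{-(r-\rho)(t-T)}\}$ with $0<r\le1$. Then $w\in W(T)$, and $w(s)/w(t)\ge e^{-(r-\rho)(s-t)}$ for $s\ge t$. Therefore

$$
\xi^w(t):=\frac{e^{\rho t}\psi_w(t)}{w(t)}\ge\int_t^\infty e^{-(a+r)(s-t)}\sigma x_*(s)^{\sigma-1}ds\ge\beta M-C(r+e^{-at}).
$$

For $t\ge T_1$ and $v\in[0,M]$ it follows that

$$
h_w^0(t,v)=w(t)e^{-\rho t}\Big[(\xi^w(t)-\beta M)(v-M)-\frac\beta2(v-M)^2\Big]\le Cw(t)e^{-\rho t}\big(r^2+e^{-2at}\big).
$$

Since $\int_0^\infty w(t)e^{-\rho t}dt\le e^{-\rho T}(T+1/r)$, for every $T_2\ge T_1$ we obtain

$$
\int_0^\infty D_w^0\,dt\le\int_0^{T_2}D_w^0\,dt+Ce^{-(2a+\rho)T_2}+Ce^{-\rho T}(r^2T+r).
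$$

Choose $T_2$ to make the second term small. By (8), the first term is then small for all large $T$, uniformly in $r$. Finally, choose $r$ to make the third term small. Theorem 1(iv) shows that $u_*$ is WOO. □

Thus, in the range $d/2<\alpha<d+\nu$ of [3], the solution of the boundary value problem found there is the only candidate for optimality, yet it can be overtaken by changing it on a set of arbitrarily small measure. A cap on detrended investment restores existence exactly when it does not exceed the golden-rule level.
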